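# Learning Curves, Gaussian Comparison and Complexity of Networks of Unbounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the expected maximum of a sum of independent, centered, bounded random vectors, plus an arbitrary drift, with its Gaussian counterpart. It lies between the values obtained by multiplying the Gaussian vector by $e^{-\eta}$ and by $e^{\eta}$, up to a remainder $C\gamma/\eta$. Here $\gamma$ is Talagrand's $\gamma_1$ functional of a metric that bounds the increments. For fixed $\eta$, the remainder has the best possible order on every finite metric space.

We apply this to near-global minimization of a bounded loss whose uniform-norm entropy has a finite Dudley integral. Up to explicit errors, the training curve and the distribution of the predictive loss depend only on the mean and covariance of the loss. The network may be singular, unfaithful and of unbounded width. We also obtain a model selection criterion that needs no Hessian.

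## 1 INTRODUCTION

Murata, Yoshizawa and Amari [1993] studied a regular network trained on $t$ examples. Apart from optimization noise, they found that its mean predictive and training losses deviate from the optimum by $\pm\,\mathrm{tr}\,GQ^{-1}/(2t)$, where $G$ is the covariance of the gradient and $Q$ is the Hessian. Their argument treats the sampling noise as Gaussian and the loss as quadratic. The second step fails when hidden units are redundant or unlimited in number. We show that the first step survives, without loss in the leading constant.

Sharp learning curves are known for many singular analytic models (see Watanabe [2009, 2010]), for certain linear models (see Saumard [2012]), and for convex least squares with Gaussian noise (see Chatterjee [2014]). Arlot [2019] surveys the difficulty of relating the two curves more generally.

For general classes there are two main tools. Chaining bounds an empirical supremum by a constant multiple of the Gaussian supremum plus $\gamma_1$, with a converse for random signs (see Talagrand [2014], and van Handel [2025] for comparison with a drift). The constant factor prevents it from identifying a learning curve. Lindeberg and Stein arguments have leading constant one (see Chatterjee [2005] and Chernozhukov et al. [2014, 2016, 2026]). They work with a finite net at a single scale, and their errors grow with its size.

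Theorem 1 combines the leading constant of the second tool with the remainder of the first, and Theorem 2 shows that this remainder is necessary. For bounded losses under the entropy condition (1), we then obtain the learning curves. The results reach two regimes in which an error of order (number of weights)$/t$ would say nothing: norm-bounded networks of unbounded width, and the coefficient of $1/t$ for a fixed network.

## 2 STATEMENT OF THE PROBLEM

Let $z_1,\dots,z_t$ be independent examples with a common distribution. The pointwise loss $d(z,\theta)$, $\theta\in\Theta$, is bounded in $z$ for each $\theta$ and may include a regularization term $S(\theta)$. Put

$$L(\theta)=\mathrm E\,d(z,\theta),\qquad \hat L(\theta)=\frac1t\sum_i d(z_i,\theta),\qquad K(\theta)=L(\theta)-L^*,$$

where $L^*=\inf L$ is assumed finite. For measurability we take $\Theta$ countable. If the loss is continuous in the weights, passing to a countable dense set changes no infimum.

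A learning procedure returns $\hat\theta$ with mean optimization error $\tau_t=\mathrm E[\hat L(\hat\theta)-\inf\hat L]$. We study the excess predictive loss $K(\hat\theta)$ and the training curve

$$g(t)=L^*-\mathrm E\inf\hat L .$$

Write $X(z,\theta)=L(\theta)-d(z,\theta)$ and $\rho(\theta,\theta')=\operatorname{ess\,sup}_z|X(z,\theta)-X(z,\theta')|$. Let $H(r)$ be the logarithm of the least number of closed $\rho$-balls of radius $r$ that cover $\Theta$. We assume

$$\int_0^\infty\sqrt{H(r)}\,dr<\infty,\tag{1}$$

and define

$$\kappa_t=\int_0^\infty\min\{H(r),\sqrt{tH(r)}\}\,dr .\tag{2}$$

Dominated convergence gives $\kappa_t=o(\sqrt t)$. Here are three typical cases. In each, the input is bounded in $\mathbf R^n$ and the loss is Lipschitz in the network output.

**(A)** A finite network has a Lipschitz activation and bounded weights. Then $H(r)=O(\log(1/r))$.

**(B)** A tanh network has fixed depth and arbitrary width, and the absolute weights entering each unit sum to at most a fixed constant. By the chain rule, its derivatives up to order $n+1$ are bounded independently of width. Hence $H(r)=O(r^{-n/(n+1)})$ (Kolmogorov and Tikhomirov [1959]).

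**(C)** The class consists of the ReLU networks $\sum_ja_j(w_j\cdot x+b_j)_+$ of all widths on the unit ball, where $n\ge2$, $\sum|a_j|\le1$, $\|w_j\|=1$ and $|b_j|\le1$. Put $p=2n/(n+3)$. Networks with $m$ units approximate this class uniformly at rate $m^{-1/p}$ (Siegel [2023]). Discretizing their weights gives $H(r)=O(r^{-p}\log(1/r))$.

Thus $\kappa_t$ is bounded in (A) and (B). In (C) it is $O(t^{(1-1/p)_+}\log^2t)$.

**Definition 1 (Gaussian Machine)** *Let $W$ be the centered Gaussian process with the covariance of $X(z,\cdot)$. For real $\lambda,t>0$, put*

$$N(\lambda)=\sup_\theta\{W(\theta)-\lambda K(\theta)\},\qquad \bar g(t)=\frac{\mathrm EN(\sqrt t)}{\sqrt t},\qquad \bar K_t=-N'(\sqrt t),$$

*where $N'$ is the right derivative.*

This machine minimizes $L-W/\sqrt t$. Its training curve is $\bar g$, and $\bar K_t$ is its excess predictive loss, defined without requiring a unique minimizer. By (1), $N(\lambda)$ is integrable. Since $N$ is convex and nonincreasing, $\bar g(t)$ and $\bar K_t$ are nonnegative and nonincreasing in $t$.

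As an illustration, take $K=\theta^{\mathrm T}Q\theta/2$ and $W=\theta^{\mathrm T}\zeta$, with $\zeta$ normal of covariance $G$. Then $\bar K_t=\zeta^{\mathrm T}Q^{-1}\zeta/(2t)$, whose mean and variance are those of Murata et al. at zero learning coefficient.

In the statements below, $C$ and $c$ denote positive absolute constants.

## 3 GAUSSIAN COMPARISON

In this section $(\Theta,\rho)$ is any finite metric space with at least two points, and $B(\theta,r)$ is a closed ball. For probability measures $\mu$ on $\Theta$, set

$$I_\mu(\theta)=\int_0^\infty\log\frac1{\mu(B(\theta,r))}\,dr,\qquad \gamma=\min_\mu\max_\theta I_\mu(\theta).\tag{3}$$

This is the majorizing measure form of $\gamma_1$. A vector $h\in\mathbf R^\Theta$ is $v$-Lipschitz if $|h(\theta)-h(\theta')|\le v\rho(\theta,\theta')$ for all pairs.

We first smooth the maximum so that its third derivative is controlled by its second. Bach [2010] used this kind of control for logistic regression. Our smoothing is the nested logit function of McFadden [1978], placed on the partitions of Talagrand [1996]. The essential point is that the bound does not grow with the depth of nesting.

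**Lemma 1** *For every $\varepsilon>0$ there is a smooth convex function $\Psi$ on $\mathbf R^\Theta$ such that*

$$\max x-144\gamma/\varepsilon\le\Psi(x)\le\max x .\tag{4}$$

*Moreover, for every $x$ and every 1-Lipschitz $h$, the function $\psi(s)=\Psi(x+sh)$ satisfies $|\psi'''|\le\varepsilon\psi''$.*

**Proof.** Let $\mu$ attain (3). Put $D_k=2^{-k}\operatorname{diam}\Theta$, $b=\varepsilon/9$ and $\beta_k=b/D_k$.

For each $k\ge1$, construct a partition as follows. Among the points not yet covered, choose $\theta$ maximizing $\mu(B(\theta,D_k/4))$. The uncovered points within $D_k/2$ of it form the next cell, whose weight is $\mu(B(\theta,D_k/4))$. Cells have diameter at most $D_k$. The balls defining the weights are disjoint, so the weights sum to at most one. The cell containing any $\theta'$ has weight at least $\mu(B(\theta',D_k/4))$.

The common refinement of the first $k$ partitions forms level $k$ of a tree with root $\Theta$. Stop at a level consisting of singletons. A node $B$ at level $k+1$ inherits the weight $w_B$ of its cell in partition $k+1$, so the weights of siblings sum to at most one. Put $\Psi_{\{\theta\}}(x)=x(\theta)$ at the last level. For $A$ at level $k$, put

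$$\Psi_A=\frac1{\beta_k}\log\sum_{B\text{ child of }A}w_Be^{\beta_k\Psi_B}.$$

Let $\Psi$ be the function at the root. The upper bound in (4) is immediate. Keeping only the path to $\theta$ gives

$$\Psi(x)\ge x(\theta)-\sum_k\frac{D_k}b\log\frac1{\mu(B(\theta,D_k/8))}\ge x(\theta)-\frac{16}bI_\mu(\theta).$$

The last step compares term $k$ with the integral over $[D_k/16,D_k/8]$. This proves (4).

Now write $\psi_A(s)=\Psi_A(x+sh)$. The numbers $w_Be^{\beta_k(\psi_B-\psi_A)}$ sum to one over the children of $A$. They define a random path $A_0,A_1,\dots$ down the tree, whose expectation we denote by $\langle\cdot\rangle$. Put $Y_k=\psi'_{A_{k+1}}-\psi'_{A_k}$. Differentiating the normalization three times gives, conditionally on $A_k=A$ and with $B=A_{k+1}$,

$$\psi_A'=\langle\psi_B'\rangle,\qquad \psi_A''=\langle\psi_B''+\beta_kY_k^2\rangle,\qquad \psi_A'''=\langle\psi_B'''+3\beta_kY_k\psi_B''+\beta_k^2Y_k^3\rangle .$$

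Iteration yields

$$\psi''=\Big\langle\sum_k\beta_kY_k^2\Big\rangle,\qquad \psi'''=\Big\langle\sum_k\beta_k^2Y_k^3+3\sum_{k<l}\beta_kY_k\,\beta_lY_l^2\Big\rangle .\tag{5}$$

The first identity holds for every $h$, so $\Psi$ is convex.

Suppose $h$ is 1-Lipschitz. Both terms of $Y_k$ are averages of $h$ over points of $A_k$, so $\beta_k|Y_k|\le b$. The cubic terms in (5) therefore contribute at most $b\psi''$ in absolute value. For $k<l$,

$$|\beta_kY_k\,\beta_lY_l^2|\le b\beta_k|Y_k||Y_l|\le\frac b2\,2^{-(l-k)/2}\big(\beta_kY_k^2+\beta_lY_l^2\big).$$

Summing the geometric series, we get $|\psi'''|\le(1+3/(\sqrt2-1))\,b\psi''\le\varepsilon\psi''$. ∎

A Gaussian vector has no bounded Lipschitz constant, so we approach it by repeated doubling.

**Lemma 2** *Let $0<\eta\le1$, and take $\Psi$ from Lemma 1 with $\varepsilon=\eta/14$. Let $X$ be a bounded centered random vector that is almost surely 1-Lipschitz. If $W$ is centered Gaussian with the same covariance, then for every $x$*

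$$\mathrm E\Psi(x+e^{-\eta}W)\le\mathrm E\Psi(x+X)\le\mathrm E\Psi(x+e^{\eta}W).$$

**Proof.** Along a $v$-Lipschitz direction, Lemma 1 and Gronwall's inequality give $e^{-v\varepsilon}\psi''(0)\le\psi''(s)\le e^{v\varepsilon}\psi''(0)$ for $0\le s\le1$. Let $V$ be centered and $v$-Lipschitz with covariance $\Sigma$. Taylor's formula gives, at every $y$,

$$e^{-v\varepsilon}q\le\mathrm E\Psi(y+V)-\Psi(y)\le e^{v\varepsilon}q,\qquad q=\tfrac12\operatorname{tr}\Sigma\nabla^2\Psi(y).\tag{6}$$

Define $u_0=1$ and $u_{j+1}=u_j\exp(\eta2^{-j/2}/4)$. Then $u_j$ increases to a limit $u_\infty\le e^\eta$. Put $v=u_j2^{-j/2}$ and $v'=u_{j+1}2^{-j/2}$, and let $X'$ be an independent copy of $X$. The vector $v'(X+X')/\sqrt2$ is $\sqrt2v'$-Lipschitz, and its covariance is $(v'/v)^2$ times that of $vX$. Also,

$$(v+\sqrt2v')\varepsilon\le\frac{(1+\sqrt2)e}{14}\,\eta2^{-j/2}\le2\log\frac{v'}v .$$

Thus (6) implies $\mathrm E\Psi(y+vX)\le\mathrm E\Psi(y+v'(X+X')/\sqrt2)$ for every $y$.

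Let $Z_j$ be $2^{-j/2}$ times a sum of $2^j$ independent copies of $X$. Replacing the summands one at a time shows that $\mathrm E\Psi(x+u_jZ_j)$ is nondecreasing in $j$. By the central limit theorem it converges to $\mathrm E\Psi(x+u_\infty W)$, because $\Psi$ has linear growth and the second moments are bounded. Convexity makes $u\mapsto\mathrm E\Psi(x+uW)$ nondecreasing for $u\ge0$, which proves the upper bound.

With $1/u_j$ in place of $u_j$, the same calculation gives a nonincreasing sequence and proves the lower bound. ∎

**Theorem 1** *Let $X_1,\dots,X_t$ be independent, bounded, centered and almost surely 1-Lipschitz. Let $W$ be centered Gaussian with the covariance of their sum. For every $a\in\mathbf R^\Theta$ and $0<\eta\le1$,*

$$\mathrm E\max(a+e^{-\eta}W)-\frac{C\gamma}\eta\le\mathrm E\max\Big(a+\sum_iX_i\Big)\le\mathrm E\max(a+e^{\eta}W)+\frac{C\gamma}\eta .\tag{7}$$

*One may take $C=2016$.*

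**Proof.** Use Lemma 2 to replace each $X_i$ in turn by an independent Gaussian vector, conditioning on the other summands. Then apply (4). ∎

The remainder does not depend on $t$, the drift or the covariance. To show that it is necessary, we use the ultrametric skeleton theorem of Mendel and Naor [2013] in the following form. For every probability measure $\mu$ on $\Theta$, there are a subset $\Theta'$, an ultrametric $\rho'$ on $\Theta'$ with $\rho/C\le\rho'\le\rho$, and a probability measure $\nu$ on $\Theta'$ such that

$$\nu(B(\theta,r))\le\mu(B(\theta,Cr))^{1/2}\quad\text{for all }\theta\text{ and }r .$$

The first step of the next proof follows their derivation of the majorizing measure theorem.

**Theorem 2** *For every finite metric space and every $0<u\le1$, there are $t$, a drift $a$ and identically distributed vectors as in Theorem 1 such that*

$$\mathrm E\max\Big(a+\sum_iX_i\Big)\le\mathrm E\max(a+uW)-cu^2\gamma .$$

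**Proof.** The map $\mu\mapsto I_\mu(\theta)\in[0,\infty]$ is continuous, and it is infinite exactly when $\mu(\{\theta\})=0$. Hence the sets $\{\mu:I_\mu(\theta)=\min I_\mu\}$ are closed, and each face of the simplex is covered by the sets indexed by its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma gives a $\mu$ belonging to all of them. For this measure, $I_\mu(\theta)\ge\gamma$ at every $\theta$.

Take $\Theta',\rho',\nu$ as above, and discard points of zero $\nu$-mass. The integral $I'_\nu$ computed with $\rho'$-balls satisfies $I'_\nu\ge\gamma/(2C^2)$ on $\Theta'$.

The $\rho'$-balls form a tree. For a child $B$ of a ball $A$ with $\rho'$-diameter $D_A$, define

$$q_B=\frac{\nu(B)}{\nu(A)},\qquad \ell_B=\log\frac1{q_B},\qquad h_B=(D_A-\rho(\cdot,B))_+ .$$

The function $h_B$ is nonnegative and 1-Lipschitz, and it equals $D_A1_B$ on $\Theta'$. Expanding the logarithm along a path gives $I'_\nu=\sum_B\ell_Bh_B$ on $\Theta'$.

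Fix $v>0$ and take $t$ large. Let each example have loss $h_B$ with probability $v^2\ell_B/t$, and loss zero otherwise. Let $X_i$ be the mean loss minus the observed loss, and put $a=-v^2\sum_B\ell_Bh_B$. Then $a+\sum_iX_i\le0$. As $t\to\infty$, the covariance of $W$ tends to that of

$$W_\infty=v\sum_B\sqrt{\ell_B}\,\zeta_Bh_B,$$

where the $\zeta_B$ are independent standard normal variables.

Let $\Phi$ be their distribution function. Descend the tree, always choosing the child that maximizes $\Phi(\zeta_B)^{1/q_B}$. Child $B$ wins with probability $q_B$, so the final point $\theta$ has law $\nu$. Given that $B$ wins, $\zeta_B$ has distribution function $\Phi^{1/q_B}$. Its conditional mean is therefore at least the expected maximum of $\lfloor1/q_B\rfloor$ standard normal variables. This is nonnegative, and it is at least $c\sqrt{\ell_B}$ when $q_B\le1/2$.

At most one child has $q_B>1/2$, and for that child

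$$q_B\ell_B\le1-q_B\le\frac1{\log2}\sum_{B'\text{ sibling of }B}q_{B'}\ell_{B'} .$$

Summing over the tree, with $J=\int I'_\nu\,d\nu$, we obtain $\mathrm EW_\infty(\theta)\ge c_1vJ$ for an absolute $c_1>0$. Also $\mathrm Ea(\theta)=-v^2J$. The choice $v=c_1u/2$ gives $\mathrm E\max(a+uW_\infty)\ge c_1^2u^2J/4$. A sufficiently large $t$ completes the proof. ∎

In this example the true training loss is nonnegative, whereas the Gaussian machine reaches $-c\gamma/t$. Thus, for fixed $\eta$, $\gamma$ is the order of the worst possible departure from Gaussian behavior.

## 4 LEARNING CURVES

We return to the setting of Section 2. We use Dudley's inequality (see van der Vaart and Wellner [1996, Section 2.2]). For a process with increments subgaussian in $\rho$, it bounds the expected oscillation over pairs within distance $\varepsilon$ by $C\int_0^\varepsilon\sqrt H$. It also bounds the $L^4$ norm of the total oscillation by $C\int_0^\infty\sqrt H$.

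**Lemma 3** *Let $w_1,\dots,w_t\in[0,2]$, and put $u^2=t^{-1}\sum w_i^2$ and $Z=t^{-1}\sum w_iX(z_i,\cdot)$. For every $a:\Theta\to\mathbf R$ bounded above and $0<\eta\le1$,*

$$\mathrm E\sup\Big(a+\frac{e^{-\eta}uW}{\sqrt t}\Big)-\frac{C\kappa_t}{\eta t}\le\mathrm E\sup(a+Z)\le\mathrm E\sup\Big(a+\frac{e^{\eta}uW}{\sqrt t}\Big)+\frac{C\kappa_t}{\eta t}.$$

**Proof.** Put $\varepsilon_0=\inf\{r>0:H(r)\le t\}$. Then

$$\kappa_t=\sqrt t\int_0^{\varepsilon_0}\sqrt H+\int_{\varepsilon_0}^\infty H\ge t\varepsilon_0 .$$

For $\varepsilon>\varepsilon_0$, take a smallest $\varepsilon$-net. Its entropy $H_1$ satisfies $H_1(r)\le\min\{t,H(r/2)\}$.

Let $D$ be the diameter of the net. Mix the uniform measures on its smallest $2^{-k}D$-nets, with weights $2^{-k}$ for $k\ge1$. The functional (3) of the net is then at most

$$\sum_{k\ge1}2^{-k}D\,\{H_1(2^{-k}D)+k\log2\}\le6\int_0^\infty H_1\le12(t\varepsilon+\kappa_t).$$

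Here we used $H_1(r)\ge\log2$ for $r<D/2$.

Map each $\theta$ to a nearest net point, and give each net point the supremum of $a$ over its preimage. This changes the empirical supremum by at most $2\varepsilon$. It changes the expected Gaussian suprema by at most $Ct^{-1/2}\int_0^\varepsilon\sqrt H$. Apply Theorem 1 on the net with the metric $2\rho/t$, the case of a single point being trivial. Finally let $\varepsilon\downarrow\varepsilon_0$. ∎

The function $s\mapsto\bar g(s^{-2})=\mathrm E\sup(sW-K)$ is convex and nonnegative. Comparing its chords over $[e^{-\eta}s,e^\eta s]$ and $[e^\eta s,2s]$ gives

$$\bar g(e^{-2\eta}t)-\bar g(e^{2\eta}t)\le6\eta\,\bar g(t/4),\qquad0<\eta\le\tfrac12 .\tag{8}$$

**Theorem 3** *Assume (1), and let $0<\eta\le\delta\le1/2$. The training curve satisfies*

$$\bar g(e^{2\eta}t)-\frac{C\kappa_t}{\eta t}\le g(t)\le\bar g(e^{-2\eta}t)+\frac{C\kappa_t}{\eta t}.\tag{9}$$

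*For every nondecreasing 1-Lipschitz function $\chi$, the predictive loss satisfies*

$$\mathrm E\chi(\bar K_{e^{6\delta}t})-R\le\mathrm E\chi(K(\hat\theta))\le\mathrm E\chi(\bar K_{e^{-6\delta}t})+R,\tag{10}$$

*where*

$$R=\frac1\delta\Big(6\eta\,\bar g(t/4)+\frac{C\kappa_t}{\eta t}+\tau_t\Big).$$

**Proof.** Lemma 3 with $a=-K$ and $w_i=1$ gives (9).

For (10), assume without loss that $\chi(0)=0$. Put $\lambda=e^{-\eta}\sqrt t$ and $k_\pm=-N'((1\mp\delta)\lambda)$. We claim that, for each realization of $W$,

$$\sup\{W-\lambda K\pm\delta\lambda\chi(K)\}\le N(\lambda)\pm\delta\lambda\chi(k_\pm).\tag{11}$$

Consider the upper sign. Points with $K\le k_+$ satisfy the bound because $\chi$ is nondecreasing. At the other points $\chi(K)\le\chi(k_+)+K-k_+$, so the expression is at most

$$N((1-\delta)\lambda)-\delta\lambda k_++\delta\lambda\chi(k_+).$$

By convexity, the first two terms sum to at most $N(\lambda)$.

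For the lower sign, points with $K\ge k_-$ are immediate. At the other points $\chi(K)\ge\chi(k_-)-(k_--K)$, and convexity gives $N((1+\delta)\lambda)+\delta\lambda k_-\le N(\lambda)$. This proves (11).

Apply the upper bound of Lemma 3 with $a=-K\pm\delta\chi(K)$. Bound the empirical supremum below by its value at $\hat\theta$, and use (11). The result is

$$g(t)-\tau_t\pm\delta\,\mathrm E\chi(K(\hat\theta))\le\bar g(e^{-2\eta}t)\pm\delta\,\mathrm E\chi(k_\pm)+\frac{C\kappa_t}{\eta t}.$$

Now use the lower bound in (9), together with (8). Monotonicity gives $k_+\le\bar K_{e^{-6\delta}t}$ and $k_-\ge\bar K_{e^{6\delta}t}$, and (10) follows. ∎

In words, up to the remainder, the network lies between two Gaussian machines with slightly more and slightly fewer examples. Because $\chi$ is arbitrary, this describes the distribution of the predictive loss as well as its mean.

In cases (A) and (B), the term $\kappa_t/t$ is $O(1/t)$. The next result improves it enough to resolve the coefficient of $1/t$.

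**Theorem 4** *Suppose $\int_0^\infty H<\infty$. Then either $\inf_{t\ge1}\sqrt t\,\bar g(t)>0$, or Theorem 3 holds with $\kappa_t$ replaced by a sequence tending to zero.*

**Proof.** Let $D(r)$ be the diameter of $\Theta_r=\{K\le r\}$.

Suppose $D(r)$ does not tend to zero as $r\downarrow0$. By total boundedness, there are Cauchy sequences $\theta_j,\theta_j'$ along which $K\to0$ and whose mutual distances stay bounded away from zero. The functions $X(\cdot,\theta_j)-X(\cdot,\theta_j')$ converge in $L^\infty$ to a nonzero centered function, with variance $v>0$. Restricting the Gaussian supremum to these pairs gives $\bar g(t)\ge\sqrt{v/(2\pi t)}$.

Suppose instead that $D(r)\to0$. Every drift used in Theorem 3 lies between $-3K/2$ and $-K/2$. Restricting a supremum in Lemma 3 to $\Theta_r$ therefore changes it by at most $(O-r/2)_+\le8O^4/r^3$, where $O$ is the oscillation of its random term over $\Theta$. The inequalities of Hoeffding and Dudley give $\mathrm EO^4\le C_H/t^2$, with $C_H$ depending only on $H$.

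Applying Lemma 3 on $\Theta_r$, we may thus replace $\kappa_t$ by

$$\inf_{r>0}\Big\{\int_0^{D(r)}H(s/2)\,ds+\frac{8C_H}{r^3t}\Big\},$$

which tends to zero. ∎

Recall that a positive function $g$ is regularly varying with index $-\alpha$ if $g(\lfloor st\rfloor)/g(t)\to s^{-\alpha}$ for every $s>0$.

**Corollary 1** *Assume (1). Suppose $g$ is regularly varying with index $-\alpha$, $\tau_t=o(g(t))$, and one of the following holds:*

*(a) $\kappa_t=o(tg(t))$;*

*(b) $\int_0^\infty H<\infty$ and $\liminf tg(t)>0$.*

*Then $g(t)/\bar g(t)\to1$ and*

$$\mathrm EL(\hat\theta)-L^*=(2\alpha-1+o(1))\,\big(L^*-\mathrm E\hat L(\hat\theta)\big).\tag{12}$$

*If $\bar K_t/\bar g(t)$ converges in distribution, then $K(\hat\theta)/g(t)$ has the same limit.*

**Proof.** Under (b), the first alternative of Theorem 4 and (9) imply (a). The second alternative gives (a) for the replacement sequence. We may therefore assume (a).

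Letting $t\to\infty$ and then $\eta\to0$ in (9) gives $\bar g\sim g$. Hence $M(\lambda)=\mathrm EN(\lambda)=\lambda\bar g(\lambda^2)$ is regularly varying with index $1-2\alpha$. For $s>1$, convexity gives

$$\frac{M(\lambda)-M(s\lambda)}{(s-1)\lambda}\le\mathrm E\bar K_{\lambda^2}\le\frac{M(\lambda/s)-M(\lambda)}{(1-1/s)\lambda}.$$

Letting $\lambda\to\infty$ and then $s\downarrow1$, we obtain $\mathrm E\bar K_t/\bar g(t)\to2\alpha-1$.

In (10) take $\eta=\delta^2$, so that $\limsup R/g(t)=O(\delta)$. The choice $\chi(x)=x$, followed by $\delta\to0$, proves (12). For the last assertion take $\chi(x)=g(t)\chi_0(x/g(t))$, where $\chi_0$ is bounded, nondecreasing and 1-Lipschitz. These functions determine convergence in distribution. ∎

Consider any network of type (A) or (B), with any distribution and regularizer. If $g(t)\sim m^*/(2t)$ with $m^*>0$ and $\tau_t=o(1/t)$, then $\mathrm EK(\hat\theta)\sim m^*/(2t)$. The symmetry found by Murata et al. therefore needs neither a Hessian nor finitely many weights. At $\alpha=2/3$ the ratio in (12) is $1/3$, the value that Watanabe [2010] computed for Gibbs learning in one singular example.

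Case (C) shows that the error can be negligible even when $\kappa_t$ grows polynomially. Take squared error, bounded outputs, uniform inputs and $S=0$. Suppose that the conditional variance of the output is bounded below and that twice the regression function $f_0$ belongs to the class.

The $L^2$ entropy of this class has exact order $r^{-p}$ (Siegel and Xu [2024]). By pigeonhole, some ball of radius $O(r)$ contains an $r$-separated family $\{f_j\}$ whose logarithmic size has order $r^{-p}$. The functions $f_0+(f_j-f_1)/4$ belong to the class and have $K=O(r^2)$. The standard deviations of their pairwise loss differences are at least a constant times $r$. Sudakov's inequality, with $r$ a small multiple of $t^{-1/(2+p)}$, shows that $\bar g(t)$ is at least of order $t^{-2/(2+p)}$.

On the other hand, $\bar g(t)=O(t^{-1/2})$. Taking $\eta=(\kappa_t/\sqrt t)^{1/2}$ in (8) and (9) gives

$$|g(t)-\bar g(t)|=O(t^{-3/4}\sqrt{\kappa_t})=o(t^{-2/(2+p)}).$$

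The last step uses $3/4>2/(2+p)$ for $4/5\le p\le1$, and $1/4+1/(2p)>2/(2+p)$ for $1<p<2$. Thus $g/\bar g\to1$ in every input dimension $n\ge2$. Likewise, $R=o(\bar g)$ for fixed $\delta$ when $\tau_t=o(\bar g)$. Regular variation is not needed for these conclusions, and we do not assert it for this class.

## 5 AN APPLICATION FOR MODEL SELECTION

Reweighting the examples increases the sampling noise without changing $L$. Lemma 3 determines the effect on the training loss, and this yields a criterion. Related perturbation methods appear in Ye [1998] and Arlot [2009].

**Definition 2** *Let $t$ be even, $0<\delta\le1$ and $u=\sqrt{1+\delta^2}$. For signs $\sigma_i=\pm1$ with zero sum, put $\hat L^\sigma=t^{-1}\sum_i(1+\delta\sigma_i)d(z_i,\cdot)$. Averaging over these signs, define*

$$\mathrm{NIC}_\delta=\inf\hat L+\frac{\inf\hat L-\operatorname{Ave}_\sigma\inf\hat L^\sigma}{u-1}.\tag{13}$$

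Suppose a smooth model on a compact parameter set has a unique interior empirical minimizer, with nonsingular empirical Hessian $\tilde Q$ and empirical gradient covariance $\tilde G$. A second-order expansion then shows that, as $\delta\to0$, the last term of (13) tends to $\operatorname{tr}\tilde G\tilde Q^{-1}/(t-1)$. This is the NIC penalty of Murata et al., with $t-1$ in place of $t$.

**Theorem 5** *Assume (1), and let $0<\eta\le1/2$. Put $\Delta=\eta\bar g(t/32)+\kappa_t/(\eta t)$. Then*

$$\mathrm E\bar K_t-\frac{C\Delta}{\delta^2}\le\mathrm E\,\mathrm{NIC}_\delta-L^*\le\mathrm E\bar K_{t/u^2}+\frac{C\Delta}{\delta^2}.\tag{14}$$

*Suppose also that a bounded reference loss $d_0$, with mean $L_0$, satisfies*

$$\operatorname{Var}[d(z,\theta)-d_0(z)]\le B\,(L(\theta)-L_0)\quad\text{for all }\theta .\tag{15}$$

*Put $c_0=t^{-1}\sum_id_0(z_i)-L_0$. Let $\Delta^+$ be $\Delta$ with $\kappa_t$ computed after adjoining $d_0$ to the class. Then*

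$$\mathrm E\big|\mathrm{NIC}_\delta-c_0-\mathrm E\,\mathrm{NIC}_\delta\big|\le\frac C{\delta^2}\left(\Delta^++\sqrt{\frac{B\,(L^*-L_0+\bar g(t/32))}t}\right).\tag{16}$$

**Proof.** By Lemma 3 and (8), $L^*-\mathrm E\inf\hat L^\sigma$ is within $C\Delta$ of $\bar g(t/u^2)$, and $g(t)$ is within $C\Delta$ of $\bar g(t)$. Since $u-1\ge\delta^2/3$, the middle term of (14) is within $C\Delta/\delta^2$ of

$$\frac{\bar g(t/u^2)-u\bar g(t)}{u-1}=\mathrm E\,\frac{N(\sqrt t/u)-N(\sqrt t)}{\sqrt t-\sqrt t/u}.$$

Convexity of $N$ proves (14).

For (16), let $\theta_0$ label $d_0$. Take $Z$ from Lemma 3 with weights $1+\delta\sigma_i$, and put

$$V^\sigma=\sup_{\theta\in\Theta}\{Z(\theta)-Z(\theta_0)-K(\theta)\}.$$

Define $V^0$ in the same way with unit weights. Then

$$\mathrm{NIC}_\delta-c_0=L^*-V^0+\frac{\operatorname{Ave}_\sigma V^\sigma-V^0}{u-1}.$$

It suffices to bound $\mathrm E|V-\mathrm EV|=2\mathrm E(V-\mathrm EV)_+$ for $V=V^\sigma$. The case $V^0$ is the same with $u=1$.

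The variable $(V-\mathrm EV)_++Z(\theta_0)$ is a supremum over the enlarged class. Its drift is $-K-\mathrm EV$ on $\Theta$ and zero at $\theta_0$. Put $\lambda=e^{-\eta}\sqrt t/u$ and $\bar V=(N(\lambda)-W(\theta_0))/\lambda$. Lemma 3 and (8) give

$$\mathrm E(V-\mathrm EV)_+\le\mathrm E(\bar V-\mathrm EV)_++C\Delta^+\le\sqrt{\operatorname{Var}\bar V}+C\Delta^+ .$$

On a finite subset of $\Theta$, the Gaussian Poincaré inequality and (15) bound the variance of the corresponding maximum by $B(L^*-L_0+\mathrm EK(\bar\theta))/\lambda^2$, where $\bar\theta$ is its maximizer. With $N$ restricted to that subset, $K(\bar\theta)\le2(N(\lambda/2)-N(\lambda))/\lambda$. Increasing the subset to $\Theta$ and applying Fatou's lemma, we obtain

$$\operatorname{Var}\bar V\le\frac{B\,(L^*-L_0+\bar g(\lambda^2/4))}{\lambda^2}.$$

Since $\lambda^2\ge t/8$, this proves (16). ∎

Condition (15) holds for bounded squared error with $S\ge0$, when $d_0$ is the loss of the regression function. The term $c_0$, of order $1/\sqrt t$, is then the same for every architecture.

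Suppose in addition that $L^*=L_0$, that $tg(t)\to\infty$, and that the assumptions of Corollary 1(a) hold. Adjoining one point increases $\kappa_t$ by $O(1)$, so Theorem 5 gives

$$\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \frac{\mathrm E\big|\mathrm{NIC}_\delta-c_0-\mathrm EL(\hat\theta)\big|}{g(t)}=0 .$$

Take two such architectures, each with $\alpha>1/2$, and suppose that the ratio of their mean excess predictive losses stays away from one. If $\delta$ tends to zero slowly enough, the criterion selects the better one with probability tending to one. Neither architecture needs to contain the other.

## 6 CONCLUSIONS

For bounded increments, Gaussian comparison holds in both directions with a leading constant arbitrarily close to one, and $\gamma_1$ is the right remainder for each fixed constant. Under condition (1), this describes the training curve and the distribution of the predictive loss, with explicit errors and without counting weights.

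The learning results concern near-global minimization, and stochastic descent enters only through $\tau_t$. Unbounded noise and classes violating (1) are not covered. We make no claim that the dependence on $\eta$ in (7) is optimal.
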